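\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Fb}{\bar F}

\title{Measure-Transformed Sources: Identifiability under Polynomial Interactions and Efficient Separation of Smooth Pairwise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that exact blind separation of a linear mixture remains possible when the sources interact strongly. We consider sources whose joint law is a product measure reweighted by the exponential of an unknown polynomial of degree at most $d$. For $d=2$ these are Markov random fields with arbitrary single-site laws and arbitrary bilinear couplings. We first prove a sharp Darmois--Skitovich theorem: if the sources have a joint density, a source is identifiable if and only if its single-site log-density is not a polynomial of degree at most $d$. We then give an algorithm for the noiseless model with $d=2$. It recovers every non-Gaussian source, out of $p$ sources, to accuracy $\varepsilon$ with $\mathrm{poly}(p/\varepsilon)$ samples and operations, for every invertible mixing matrix. When all sources are non-Gaussian it also recovers their couplings. The algorithm assumes smooth but otherwise unknown site potentials, each quadratic or quantitatively non-quadratic, a coupling matrix of bounded spectral norm, sub-exponential marginals, and bounded eighth moments of projections. The bounds may be arbitrary constants, and they determine the degree of the polynomial. The couplings may be dense and need not be weak.
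\end{abstract}

\section{Introduction}

Independent component analysis (ICA) recovers latent sources $S_1,\dots,S_p$ from samples of an unknown invertible mixture $X=AS$. It rests on two results. By the Darmois--Skitovich theorem, independent non-Gaussian sources are determined by the law of $X$ \citep{KLR,Comon}. Under quantitative forms of non-Gaussianity they can also be found in polynomial time \citep{FJK,AGMS,GVX,AGNR,AY}. In many applications, however, the sources interact, and the interactions are themselves of interest. Connectivity between brain sources is a standard example. A method that returns uncorrelated components cannot recover correlated sources, however large the sample.

Models for dependent sources fall into two groups. The first keeps the sources, or groups of sources, uncorrelated. It includes independent subspaces \citep{Cardoso}, dependent energies \citep{HHI}, and zero patterns in cumulant tensors \citep{MZ}. For uncorrelated sources, \citet{RSZ} showed that pairwise mean independence gives generic identifiability and that none of its constraints can be dropped. The second group admits correlation in exchange for other structure, such as bounded supports \citep{Cruces,Erdogan}, a tree-shaped graph \citep{BJ}, a parametric density \citep{Sasaki}, or an observed auxiliary variable \citep{IceBeem}.

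In this paper we take a different route, suggested by the measure-transformed ICA of \citet{TH}. Those authors reweight the law of the observations by exponential and Gaussian functions that preserve independence. An anisotropic Gaussian weight does not preserve it, and produces the law
\begin{equation}\label{auto}
P_S(ds)\ \propto\ \exp\big(\tfrac12 s^TJs\big)\prod_{i=1}^p\mu_i(ds_i).
\end{equation}
We take (\ref{auto}) as the source model, with $J$ and the site measures $\mu_i$ unknown. It contains the Ising model, the auto-models of \citet{Besag} with bilinear couplings, and the semiparametric graphical models of \citet{YNL}. In that literature $S$ is observed. We observe only $AS$.

We show that both basic results of ICA extend to this model.
\begin{enumerate}
\item[(1)] \emph{Identifiability.} If $S$ has a density, source $i$ is identifiable exactly when $\mu_i$ is not Gaussian. No moments, smoothness or bound on $J$ are needed. The result extends to polynomial interactions of any degree (Theorem~\ref{ident}).
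\item[(2)] \emph{Polynomial-time separation.} Suppose that the site potentials are smooth, that each is quadratic or quantitatively non-quadratic, that $\|J\|$ is bounded, and that $S$ obeys tail and moment bounds. Then all non-Gaussian sources can be recovered to any accuracy in polynomial time. If every source is non-Gaussian, so can $J$ (Theorem~\ref{main}). The potentials are nonparametric, and correlations may be as large as any fixed number below one.
\end{enumerate}
To our knowledge, (2) is the first polynomial-time guarantee with vanishing error for a nonparametric class of correlated sources that uses no sparsity, support constraint, time structure or side information.

The algorithm replaces the transformed covariance matrices of \citet{TH} by transformed \emph{information} matrices. The couplings contribute the same term to all of them, so their differences are exactly jointly diagonalizable. These matrices depend on the score of $X$, and accurate estimation of the score seems to require the separation matrix. We alternate between the two tasks, starting with no knowledge of the separation matrix, and prove that a bound on the total squared error halves in each round.

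Section~\ref{review} reviews measure transforms. Section~\ref{model} defines the model and treats identifiability. Section~\ref{info} introduces the information matrices, and Section~\ref{algo} develops the algorithm. Section~\ref{compare} relates the method to earlier ones, and Section~\ref{concl} concludes. Proofs are collected in the appendices.

\section{ICA and measure transforms: Review}\label{review}

\subsection{Preliminaries}
Throughout, $p\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_i$ for the standard basis vectors. The covariance of a scalar with a vector or matrix is taken entrywise. For a vector field, $\nabla$ denotes the Jacobian. Running time counts real arithmetic operations, square roots and Gaussian random draws.

\subsection{Measure-transformed ICA}
Let $X=AS+x_0$, with $A\in\R^{p\times p}$ invertible and $B=A^{-1}$. A function $u\ge0$ with $0<\E u(X)<\infty$ defines the transformed law
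\[
Q^{(u)}(dx)=u(x)P_X(dx)/\E u(X).
\]
If the sources are independent and $u(x)=\exp(t^Tx)$, they stay independent under $Q^{(u)}$. The transformed covariances then have the form $ADA^T$ with $D$ diagonal, and joint diagonalization yields $B$ \citep{Yeredor}. For whitened data the same holds with isotropic Gaussian $u$ \citep{TH}.

\section{Measure-transformed sources}\label{model}

\subsection{The model}
\begin{Definition}
Let $d\ge2$. A random vector $S$ is a \emph{transformed product of order $d$} if
\[
P_S(ds)=e^{q(s)}\prod_{i=1}^p\mu_i(ds_i),
\]
where $q$ is a polynomial of degree at most $d$ and each $\mu_i$ is a $\sigma$-finite Borel measure on $\R$ that is not concentrated at one point.

Source $i$ of $X=AS+x_0$ is \emph{identifiable} if, whenever $X$ has the law of $A'S'+x_0'$ with $A'$ invertible and $S'$ a transformed product of order $d$, some row of $A'^{-1}$ is a multiple of row $i$ of $A^{-1}$.
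\end{Definition}

Order two is the model (\ref{auto}). There, the law of $S_i$ given the other sources is an exponential tilt of $\mu_i$ by a linear combination of them. We call source $i$ \emph{Gaussian} if $\mu_i$ has a density whose logarithm is a polynomial of degree at most two. This is a property of the conditional law of $S_i$, and not of its marginal law.

\subsection{Identifiability of the separation matrix}
\begin{Theorem}\label{ident}
Let $S$ be a transformed product of order $d$ and let $A$ be invertible.
\begin{enumerate}
\item[\upshape(1)] If $S$ has a Lebesgue density, source $i$ is identifiable if and only if $\mu_i$ is not of the form $e^{P(s)}ds$ with $P$ a polynomial of degree at most $d$.
\item[\upshape(2)] For arbitrary site measures, source $i$ is identifiable if it is bounded above or below.
\item[\upshape(3)] Suppose that $AS+W$ and $A'S'+W'$ have the same law, where $W,W'$ are Gaussian vectors independent of $S,S'$, and that $\E e^{\lambda|S|^2}$ and $\E e^{\lambda|S'|^2}$ are finite for all $\lambda$. Then $W$ and $W'$ have the same covariance, and $AS$ and $A'S'$ have the same law up to a shift. Within this light-tailed class, the identifiability in (1) and (2) therefore persists under unknown Gaussian noise.
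\end{enumerate}
[Proof in Appendix~\ref{appA}.]
\end{Theorem}

Part (1) is the main statement. The site densities may be any measurable functions, and may vanish on any sets. If no source is exceptional, $A$ is determined up to the order and scale of its columns. In contrast with ICA, even a single Gaussian source is not identifiable, because any combination of the other sources can be added to it. Parts (2) and (3) are simple complements, and (2) is the geometric argument of bounded component analysis \citep{Cruces,Erdogan}.

\subsection{Two ambiguities}
The density assumption in (1) cannot be removed. Let $S$ take values in $\mathbb Z^p$ with probabilities proportional to $e^{-|s|^2}$. Then $GS$ is a transformed product of order two for every $G\in GL_p(\mathbb Z)$.

Nor can the tail assumption in (3). Let $S\in\{\pm1\}^p$ have probabilities proportional to $\exp(s^TJs/2)$ with $J$ positive definite, and let $W\sim N(0,J^{-1})$. The density of $X=S+W$ is proportional to
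\[
\exp(-x^TJx/2)\prod_i\cosh\big((Jx)_i\big),
\]
which is the Hubbard--Stratonovich identity. So $JX$ is itself a transformed product of order two, and $X$ is also a noiseless mixture with mixing matrix $J^{-1}$.

\section{The measure-transformed information matrix}\label{info}

From now on $S$ has a density proportional to
\begin{equation}\label{smooth}
\exp\Big(\tfrac12s^TJs-\sum_{i=1}^pV_i(s_i)\Big),
\end{equation}
where $J$ is symmetric with zero diagonal and the $V_i''$ are bounded. Write $e^{-U}$ for the density of $X$, and define
\[
\cI^{(u)}=\int\nabla^2U\,dQ^{(u)}.
\]
For exponential $u$ this is the Fisher information matrix of $Q^{(u)}$ for a location parameter, in its Hessian form. For Gaussian $u$ the two differ by a known constant matrix. The chain rule gives $\nabla^2U=B^T(\mathrm{diag}(V_i''(S_i))-J)B$, and hence the following identity.

\begin{Proposition}\label{diag}
For every $u\ge0$ with $0<\E u(X)<\infty$,
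\[
\cI^{(u)}-\cI^{(1)}=\frac{\Cov(u,\nabla^2U)}{\E u}
=B^T\,\mathrm{diag}\Big(\frac{\Cov(u,V_i''(S_i))}{\E u}\Big)\,B .
\]
\end{Proposition}

The couplings have cancelled, and $u$ need not factorize. The numerator is linear in $u$, so we may also use signed weights, and we may adapt them to the data.

\section{Separation in polynomial time}\label{algo}

\subsection{Main result}
Normalize the sources to have zero mean and unit variance. We assume the following for some $L\ge1$ and some unknown $m\le p$.
\begin{enumerate}
\item[(A1)] $\|J\|\le L$, and $V_i\in C^4$ with $|V_i''|,|V_i'''|,|V_i''''|\le L$.
\item[(A2)] $\E e^{|S_i|/L}\le2$ for all $i$, and $\E(v^TS)^8\le L$ for all unit vectors $v$.
\item[(A3)] $\E V_i'''(S_i)^2\ge1/L$ for $i\le m$, and $V_i'''\equiv0$ for $i>m$.
\end{enumerate}

\begin{Theorem}\label{main}
For every $L$ there are a constant $K$ and a randomized algorithm with the following property. Let $S$ follow (\ref{smooth}) and satisfy (A1)--(A3), let $X=AS+x_0$ with $A$ invertible, and let $0<\varepsilon<1/2$. The algorithm uses at most $(p/\varepsilon)^K$ i.i.d.\ samples of $X$ and as many operations. With probability at least $1-\varepsilon$ it returns exactly $m$ vectors which, after reordering, satisfy
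\[
|A^T\hat b_i-\sigma_ie_i|\le\varepsilon,\qquad i=1,\dots,m,
\]
for some signs $\sigma_i$. If $m=p$, it also returns $\hat J$ with $|\hat J_{ij}-\sigma_i\sigma_jJ_{ij}|\le\varepsilon$ for all $i\ne j$.
[Proof in Appendix~\ref{appE}.]
\end{Theorem}

The theorem does not assume log-concavity, an isoperimetric inequality or rapid mixing.

As an example, take the density proportional to $\exp(-s^T\Theta s/2)\prod_i\mathrm{sech}(s_i)$, where $\Theta$ is any symmetric matrix with spectrum in a fixed compact subset of $(0,\infty)$. This law is strongly log-concave. Its marginals have bounded densities and variances between two constants. After standardization, (A1)--(A3) therefore hold with $m=p$ and with $L$ independent of $p$. Choosing
\[
s^T\Theta s=|s|^2+\lambda\sum_j(s_{2j}-s_{2j-1})^2
\]
with a large constant $\lambda$ gives pairs of sources with correlation as close to one as desired.

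\subsection{Normalization}\label{norm}
Below, $C,c,C_0,R,\dots$ are positive constants that depend only on $L$. We fix a working accuracy $\tau$ of order $c\varepsilon/p^2$, with $1/\tau$ an integer. We also use a small number $\eta\in(0,1]$ and a degree $k=k(L,\eta)$. \emph{The constants never depend on $\eta$ or $k$.} A quantity is called polynomial if it is at most $(p/\tau)^{K'}$, where $K'$ may depend on $L$ and $\eta$.

We use a first batch of samples to form $Z=\hat W(X-\bar X)$, where $\bar X$ is the sample mean and $\hat W$ is a sample whitening matrix. This does not make the mixing orthogonal, but it makes it well conditioned. Expectations are henceforth taken over a new sample, with earlier batches held fixed.

\begin{Lemma}\label{white}
If the batch has a suitable polynomial size, the following holds with probability at least $1-\tau^2$. There is a basis of unit vectors $b_1,\dots,b_p$, with dual basis $a_1,\dots,a_p$, such that
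\[
Y_i:=b_i^TZ=(S_i-\bar S_i)/\hat s_i,\qquad |\bar S|\le\tau,\qquad|\hat s_i-1|\le\tau .
\]
The matrices $[b_1\cdots b_p]$ and $[a_1\cdots a_p]$ have norm at most $C$, and $\|\hat WA\|\le C$.
[Proof in Appendix~\ref{appB}.]
\end{Lemma}

We now let $U$ denote the negative log-density of $Z$, and we rescale the potentials accordingly. Then
\begin{equation}\label{U}
U(z)=q(z)+\sum_{i\le m}V_i(b_i^Tz),
\end{equation}
with $q$ quadratic and $V_i(0)=V_i'(0)=0$. We put $V_i=0$ for $i>m$. We have $\|\nabla^2q\|\le C$ and $\|\nabla^2U\|\le C$, and the derivative, tail, moment and non-Gaussianity bounds in (A1)--(A3) hold with new constants. The task is to find $\pm b_1,\dots,\pm b_m$.

\subsection{Estimation of the information matrices}
Let $\cL$ be a list of unit vectors, possibly empty and possibly containing many wrong guesses. Its \emph{dictionary} $\varphi=(\varphi_1,\dots,\varphi_M)^T$ consists of
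\begin{itemize}
\item all monomials in $z$ of degree at most $k$;
\item all products of a monomial of degree at most two with $(v^Tz-y)_+$, where $v\in\cL$ and $y\in\tau\mathbb Z\cap[-1/\tau,1/\tau]$.
\end{itemize}
Let $G_0$ and $G_1$ be its Gram matrices for the inner products
\[
\langle f,g\rangle_0=\E[fg],\qquad\langle f,g\rangle_1=\E[fg]+\E[\nabla f^T\nabla g].
\]
Let $D=\E\nabla\varphi\in\R^{M\times p}$. For a ridge parameter $\zeta>0$, define
\begin{equation}\label{fit}
f=D^T(G_0+\zeta I)^{-1}\varphi,\qquad\gamma=(G_1+\zeta I)^{-1/2}\varphi .
\end{equation}
The field $f$ is a score-matching fit to $\nabla U$ \citep{Hyv}. The functions $\gamma_l$ are the signed weights. We set
\[
F_l=\Cov(\gamma_l,\nabla^2U),\qquad F_l^\circ=\Cov\big(\gamma_l,(\nabla f)^T\big).
\]
For any $M$-tuple of matrices and $t\in\R^M$, write $F(t)=\sum_lt_lF_l$. As in Proposition~\ref{diag},
\begin{equation}\label{F}
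F(t)=\sum_{j\le m}(t^Tw_j)\,b_jb_j^T,\qquad w_j=\Cov(\gamma,V_j''(Y_j)).
\end{equation}

The matrices $F_l^\circ$ involve only expectations of known functions. Let $\hat F_l$ be their versions with every expectation replaced by an average over a fresh batch. Let $(\Fb_l)$ be the Frobenius projection of $(\hat F_l)$ on the convex set
\[
\mathcal C=\Big\{(H_l):\ H_l=H_l^T,\ \sum_lH_l^2\preceq C_0I\Big\}.
\]

The quality of the list is measured by
\begin{equation}\label{Delta}
\theta_i=\min\big\{1,\ |v\pm b_i|:v\in\cL\big\},\qquad
\delta_i=\min\{\eta,\theta_i^2\}+\tau\qquad(i\le m).
\end{equation}
We put $\delta_i=\tau$ for $i>m$, and $\Delta^2=\sum_{i\le p}\delta_i^2$.

\begin{Proposition}\label{est}
There are constants $C_0,R,C$ with the following property. For every $\eta$ one can choose $k$, and polynomial values of $1/\zeta$ and of the batch size, so that for any given list of polynomial length, with probability at least $1-\tau^2$,
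\begin{equation}\label{frob}
\sum_l\|\Fb_l-F_l\|_F^2\le C\Delta^2 .
\end{equation}
On this event there are vectors $t_1,\dots,t_m\in\R^M$ of norm at most $R/4$ such that
\begin{equation}\label{beta}
\beta_i:=\|\Fb(t_i)-b_ib_i^T\|+\Big(\sum_l|(\Fb_l-F_l)a_i|^2\Big)^{1/2}
\quad\text{satisfy}\quad\sum_{i\le m}\beta_i^2\le C\Delta^2 .
\end{equation}
[Proof in Appendix~\ref{appC}.]
\end{Proposition}

\subsection{Approximate joint diagonalization}
Initially $\Delta$ may be of order $\eta\sqrt p$. The error in $\Fb(t)$ can then exceed the signal for some $t$, so a perturbation bound for the whole tuple is of no use. The following procedure recovers each $b_i$ with an error that depends only on its own $\beta_i$.

\medskip\noindent\emph{Start.} Draw $g\sim N(0,I_M)$. Let $v$ be a unit eigenvector for the largest eigenvalue of $\Fb(g)$.

\smallskip\noindent\emph{Step.} With $P=I-vv^T$, solve the convex program
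\begin{equation}\label{step}
\min_t\|P\Fb(t)P\|\quad\text{subject to}\quad v^T\Fb(t)v=1,\quad|t|\le R .
\end{equation}
Replace $v$ by $\Fb(t)v/|\Fb(t)v|$. Leave $v$ unchanged if the program is infeasible.

\smallskip\noindent Make $\lceil p^{C}\log(p/\tau)\rceil$ independent starts and apply $\lceil\log_2(1/\tau)\rceil$ steps to each. The resulting vectors form the new list.

\begin{Proposition}\label{jd}
Suppose that $(\Fb_l)\in\mathcal C$ and $|t_i|\le R/4$, and define $\beta_i$ by (\ref{beta}). With probability at least $1-\tau^2$, the new list satisfies $\theta_i\le C(\beta_i+\tau)$ for all $i\le m$.
[Proof in Appendix~\ref{appD}.]
\end{Proposition}

\subsection{The separation algorithm}
The two propositions combine through the inequality $\min\{\eta,\theta^2\}\le\sqrt\eta\,\theta$. It shows that one round turns $\Delta^2$ into at most $C\eta\Delta^2+Cp\tau^2$. For a small constant $\eta$ this is a contraction, whatever the current list. Algorithm~\ref{alg} iterates it. The constants $C_2$ and $c_2$ are fixed in Appendix~\ref{appE}.

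\begin{algorithm}[ht]
\caption{Separation of interacting sources}\label{alg}
\textbf{Input:} Samples of $X$ and an accuracy $\varepsilon$.
\begin{algorithmic}[1]
\State Compute $\bar X$ and $\hat W$ from a first batch. Set $\cL=\emptyset$.
\For{$\lceil2\log_2(1/\tau)\rceil+1$ rounds}
\State Compute $(\Fb_l)$ for the dictionary of $\cL$, using a fresh batch.
\State Replace $\cL$ by the output of the joint diagonalization procedure.
\EndFor
\State Retain those $v\in\cL$ for which $\min_{|t|\le R}\|\Fb(t)-vv^T\|\le C_2\sqrt p\,\tau$.
\State Among them, select a maximal family $v_1,v_2,\dots$ with $|v_i\pm v_j|\ge c_2$ for $i\ne j$.
\State If there are $p$ of them, let $(\hat a_i)$ be their dual basis and set $\hat J_{ij}=-\hat a_i^T\hat D^T(\hat G_0+\zeta I)^{-1}\hat D\hat a_j$ for $i\neq j$, using the sample averages of the last round.
\end{algorithmic}
\textbf{Output:} The vectors $\hat b_i=\hat W^Tv_i$, and $\hat J$ if it was computed.
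\end{algorithm}

\section{Comparison with earlier methods}\label{compare}

\citet{Lin} and \citet{Theis} used the fact that the Hessian of the log-density of independent sources is diagonal. Proposition~\ref{diag} is a variation on their observation, and for smooth positive densities so is Theorem~\ref{ident}(1). The proof for measurable densities uses finite differences, as does the classical proof of the Darmois--Skitovich theorem \citep{KLR}. \citet{IceBeem} cancel an unknown dependent factor by comparing observed environments. Here the comparison is between reweightings of a single sample.

A potential of the form (\ref{U}) is a product-of-experts model \citep{Teh}, and such models are commonly fitted by score matching \citep{Hyv}. \citet{FVD} recover a sum of ridge functions from rank-one matrices in the span of its Hessians, using queries to the function. We have only samples from $e^{-U}$. Our random start follows the Gaussian contraction argument of \citet{MSS}. The new ingredients are the dimension-free bounds of Proposition~\ref{est}, the source-by-source guarantee of Proposition~\ref{jd}, and the global contraction that they yield.

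The exponent $K$ comes from the degree $k$ and from the number of random starts. It is large, and we make no claim of practical efficiency. Some dependence on $L$ is to be expected, since the case $m=1$ is a form of non-Gaussian component analysis, whose statistical query complexity grows with the number of moments that match a Gaussian \citep{DKS}.

\section{Conclusion}\label{concl}

For sources with a joint density, unknown bilinear couplings of any strength leave every non-Gaussian source identifiable. Under (A1)--(A3) these sources can be found in polynomial time, together with the couplings when no source is Gaussian. The algorithm does not cover nonsmooth site laws such as the Laplace or uniform, sensor noise, interactions of degree above two, or long-range order strong enough to violate (A2). Theorem~\ref{ident} gives identifiability in many of these cases, and we leave their efficient separation open.

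\appendix

\section{Proof of Theorem~\ref{ident}}\label{appA}

Given two representations, absorb the shifts into $S'$ and put $G=A'^{-1}A$. Then $S'$ has the law of $GS$. We take $i=1$. The question is whether some row of $G$ must be a multiple of $e_1^T$.

\paragraph{Part (1).}
Suppose that $\mu_1=e^{P(s)}ds$ with $\deg P\le d$. Absorb $P$ into $q$, so that $\mu_1$ is Lebesgue measure. The shear $s\mapsto(s_1+s_2,s_2,\dots,s_p)$ preserves $\prod_i\mu_i$ and the degree of $q$, and none of its rows is a multiple of $e_1^T$. So source 1 is not identifiable.

Conversely, suppose that no row of $G$ is a multiple of $e_1^T$. By Tonelli's theorem each site measure is equivalent to the corresponding marginal law. Hence the site measures of $S$ and $S'$ have finite Borel densities $f_i$ and $g_j$, and
\begin{equation}\label{fe}
\prod_if_i(s_i)=e^{Q(s)}\prod_jg_j\big((Gs)_j\big)\quad\text{a.e.},\qquad\deg Q\le d .
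\end{equation}
Write $s=(x,y)\in\R\times\R^{p-1}$. Then $(Gs)_j=G_{j1}x+\ell_j(y)$, and every linear form $\ell_j$ is nonzero.

\emph{Continuity.} For a finite Borel function $\psi$, the map $x\mapsto\psi(G_{j1}x+\ell_j(\cdot))$ is continuous for convergence in measure on bounded sets. This follows from Lusin's theorem and $\ell_j\ne0$. The property is shared by polynomials in $(x,y)$ and by functions of $y$ alone, and it is preserved by finite sums and products.

Suppose that $\Psi(x,y)$ has this property, and that $\Psi(x,y)=\alpha(x)$ a.e.\ on $\R\times T$, where $T$ is bounded and has positive measure. Then $\Psi(x,\cdot)$ is a.e.\ constant on $T$ for almost every $x$, and hence for every $x$. The constant depends continuously on $x$, so $\alpha$ has a continuous version.

\emph{Positivity.} Let $T_i=\{f_i>0\}$ and $T_j'=\{g_j>0\}$. Up to null sets,
\[
\Omega:=\prod_iT_i=G^{-1}\prod_jT_j'.
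\]
Apply the continuity argument to $\Psi=\prod_j1_{T_j'}((Gs)_j)$, with $T\subset\prod_{i>1}T_i$. It shows that $1_{T_1}$ has a continuous version, so $T_1=\R$ up to a null set.

Thus $\prod_jT_j'$ is invariant under translations along $Ge_1$. Product sets of positive measure that agree a.e.\ have factors that agree a.e. Therefore, whenever $G_{j1}\ne0$, the set $T_j'$ is invariant under all translations, and so equals $\R$ up to a null set.

\emph{Differences.} Put $\phi_i=\log f_i$ on $T_i$ and $\psi_j=\log g_j$ on $T_j'$, and set both to zero elsewhere. By (\ref{fe}),
\[
\phi_1(x)=Q(s)+\sum_j\psi_j\big((Gs)_j\big)-\sum_{i>1}\phi_i(s_i)\quad\text{a.e.\ on }\Omega .
\]
By the continuity argument we may take $\phi_1$ continuous. Fix $h$, and apply $d-1$ times the difference operator $\mathsf D_h$ with step $h$ in the variable $x$. The last sum disappears and $Q$ becomes affine. In the coordinates $s'=Gs$, with $H=G^{-1}$ and $\Phi=\mathsf D_h^{d-1}\phi_1$, we obtain
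\[
\Phi\Big(\sum_jH_{1j}s_j'\Big)=\sum_j\Psi_j(s_j')\quad\text{a.e.\ on }\prod_jT_j'
\]
for some functions $\Psi_j$.

Since $\sum_jH_{1j}G_{j1}=1$, there is a $j$ with $H_{1j}\ne0$ and $T_j'=\R$. There is also a $j'\ne j$ with $H_{1j'}\ne0$, for otherwise row $j$ of $G$ would be a multiple of $e_1^T$. Fix the other coordinates by Fubini's theorem and rescale. This gives
\[
\Phi(v+w)=\alpha_1(v)+\alpha_2(w)\quad\text{a.e.\ on }\R\times T',
\]
where $T'$ has positive measure.

It follows that $\mathsf D_{w-w'}\Phi$ is constant for almost all $w,w'\in T'$. The steps $h'$ for which $\mathsf D_{h'}\Phi$ is constant form a closed subgroup of $\R$. This subgroup has positive measure, so it is $\R$, and $\Phi$ is affine. Hence $\mathsf D_h^{d+1}\phi_1=0$ for every $h$. By Fr\'echet's theorem, a continuous function with this property is a polynomial of degree at most $d$.

\paragraph{Part (2).}
The law of $S$ is equivalent to the product of its marginals. The closed convex hull of its support is therefore a product of nondegenerate intervals. The same holds for $S'$, and $G$ maps the first polyhedron onto the second. If $S_1$ is bounded on one side, the first polyhedron has a facet with normal $e_1$. Every facet of the preimage of the second polyhedron has a row of $G$ as its normal.

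\paragraph{Part (3).}
Use $t^Ty\le|t|^2/(4\lambda)+\lambda|y|^2$ for an upper bound and Jensen's inequality for a lower bound. They give $\log\E e^{t^TAS}=o(|t|^2)$ as $|t|\to\infty$, and likewise for $A'S'$. Comparing the two cumulant generating functions along rays shows that the noise covariances are equal. The Gaussian factors of the characteristic functions then cancel, up to a shift. \qed

\section{Proof of Lemma~\ref{white}}\label{appB}

Let $\Sigma=\Cov(S)$. By (A2), $\Sigma\preceq CI$. Let $U_S$ be the negative log-density of $S$. For a unit vector $v$, integration by parts gives
\[
\E[(v^TS)\,\partial_vU_S]=1,\qquad\E(\partial_vU_S)^2=\E\,\partial_v^2U_S\le2L .
\]
Hence $\Sigma\succeq I/(2L)$. By Chebyshev's inequality, the sample mean and covariance of the sources satisfy $|\bar S|\le\tau$ and $\|\hat\Sigma-\Sigma\|\le\tau$ with the required probability.

Since $\hat WA\hat\Sigma A^T\hat W^T=I$, we have $\hat WA=O\hat\Sigma^{-1/2}$ with $O$ orthogonal. Take $\hat s_i=\hat\Sigma_{ii}^{1/2}$ and $b_i=O\hat\Sigma^{1/2}e_i/\hat s_i$. \qed

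\section{Proof of Proposition~\ref{est}}\label{appC}

All functions below are locally Lipschitz, and they and their derivatives grow at most polynomially. The vector $Z$ has all moments and $\nabla U$ grows at most linearly, so integration by parts is justified. Put
\begin{equation}\label{rho}
\rho_i=a_i^T\nabla U=V_i'(Y_i)+\lambda_i(Z),
\end{equation}
where $\lambda_i=a_i^T\nabla q$ is affine. We have $|\nabla\lambda_i|\le C$. Since $\E\rho_i=0$, we also have $|\lambda_i(0)|\le C$.

\begin{Lemma}\label{div}
For a vector field $\psi$, let $\nabla^*\psi=\psi^T\nabla U-\mathrm{div}\,\psi$. Then $\E[\nabla r^T\psi]=\E[r\,\nabla^*\psi]$ for scalar functions $r$, and
\[
\|\nabla^*\psi\|_0^2\le C\sum_j\|\psi_j\|_1^2 .
\]
\end{Lemma}
\begin{proof}
The first claim is integration by parts. For smooth $\psi$, two integrations by parts give the standard Bochner identity
\[
\E(\nabla^*\psi)^2=\E\big[\psi^T\nabla(\nabla^*\psi)\big]
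=\E\big[\psi^T\nabla^2U\psi\big]+\E\sum_{j,l}\partial_j\psi_l\,\partial_l\psi_j .
\]
The right side is at most $C\,\E|\psi|^2+\E\|\nabla\psi\|_F^2$. The general case follows by mollification and dominated convergence.
\end{proof}

\begin{Lemma}\label{approx}
Let $g\in C^3(\R)$ with $|g(0)|,|g'|,|g''|,|g'''|\le C$, and let $\lambda$ be affine with $|\lambda(0)|+|\nabla\lambda|\le C$. There is a degree $k=k(L,\eta)$ such that, for every list and every $i\le m$,
\[
\|g(Y_i)\lambda(Z)-\alpha^T\varphi\|_1\le C\delta_i
\]
for some $\alpha$ of polynomial norm.
\end{Lemma}
\begin{proof}
We approximate $g(Y_i)$ and its gradient in $L^4$, and then multiply the approximant by $\lambda$. H\"older's inequality gives the bound in $\|\cdot\|_1$. We use two approximants.

\emph{Error $C\eta$.} Choose $c$ with $\E e^{4c|Y_i|}\le C$. By Bernstein's weighted approximation theorem \citep[see][]{Lubinsky}, every bounded continuous function on $\R$ is a limit of polynomials in the norm $\sup_ye^{-c|y|}|h(y)|$. The admissible functions $g'$ are uniformly bounded and uniformly Lipschitz, so they form a precompact set in this norm.

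Hence there is a finite set of polynomials, depending only on $L$ and $\eta$, one of which differs from $g'$ by at most $\eta e^{c|y|}$ for all $y$. Integrating from $0$ gives a polynomial that approximates $g$, in value and in derivative, within $C\eta e^{c|y|}$. Let $k$ exceed the degrees of all these integrated polynomials.

\emph{Error $C(\theta_i^2+\tau)$, when $\theta_i<1$.} Replacing $g(y)$ by $g(-y)$ and $b_i$ by $-b_i$ if necessary, take $v\in\cL$ with $|b_i-v|=\theta_i$. Put $y=v^TZ$ and $x=(b_i-v)^TZ$. The remainder $r=g(y+x)-g(y)-g'(y)x$ satisfies $|r|\le Cx^2$, and
\[
\nabla r=\big(g'(y+x)-g'(y)-g''(y)x\big)v+\big(g'(y+x)-g'(y)\big)(b_i-v).
\]
So $|\nabla r|\le C(x^2+\theta_i|x|)$. Since $\E x^8\le C\theta_i^8$, both $r$ and $\nabla r$ have $L^4$ norm at most $C\theta_i^2$.

In $g(y)+g'(y)x$, replace $g$ and $g'$ by their piecewise linear interpolants on the grid, continued as constants outside $[-1/\tau,1/\tau]$. Inside this interval the errors in value and derivative are at most $C\tau$. Outside it we have $1\le\tau|y|$. The function and its gradient therefore change by at most $C\tau(1+x^2+y^2)$, which has $L^4$ norm at most $C\tau$. After multiplication by $\lambda$, the result is a combination of dictionary elements with polynomial coefficients.
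\end{proof}

\paragraph{Step 1: ridge projections.}
For $s=0,1$, let $\Pi_sh=\varphi^T(G_s+\zeta I)^{-1}\langle\varphi,h\rangle_s$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle_s$ and has spectrum in $[0,1]$. Also,
\[
(I-\Pi_s)(\alpha^T\varphi)=\zeta\varphi^T(G_s+\zeta I)^{-1}\alpha
\]
has norm at most $\sqrt\zeta|\alpha|$. Therefore
\begin{equation}\label{ridge}
\|h-\Pi_sh\|_s\le\|h-\alpha^T\varphi\|_s+\sqrt\zeta\,|\alpha| .
\end{equation}
Choose $\zeta$ so that the last term is at most $\tau$ for the coefficient vectors of Lemma~\ref{approx} and for those of the $\lambda_i$.

Integration by parts gives $Da_i=\langle\varphi,\rho_i\rangle_0$, so $a_i^Tf=\Pi_0\rho_i$. By (\ref{rho}), (\ref{ridge}) and Lemma~\ref{approx},
\begin{equation}\label{score}
\|a_i^Tf-\rho_i\|_0\le C\delta_i\qquad(i\le p).
\end{equation}
For $i>m$ this holds because $\rho_i$ is affine. From (\ref{fit}) we also have
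\begin{equation}\label{contr}
\|t^T\gamma\|_1\le|t|,\qquad\text{and dually}\qquad|\langle\gamma,h\rangle_1|\le\|h\|_1 .
\end{equation}
In particular, $|w_j|\le C$.

\paragraph{Step 2: bias.}
Let $r=a_i^Tf-\rho_i$, so that $(F_l^\circ-F_l)a_i=\Cov(\gamma_l,\nabla r)$. Take $\Psi\in\R^{p\times M}$ with $\|\Psi\|_F\le1$, and put $\psi=\Psi(\gamma-\E\gamma)$. Centering does not increase $\|\cdot\|_1$, so (\ref{contr}) gives $\sum_j\|\psi_j\|_1^2\le1$. By Lemma~\ref{div} and (\ref{score}),
\[
\sum_l(\Psi e_l)^T(F_l^\circ-F_l)a_i=\E[r\,\nabla^*\psi]\le C\delta_i .
\]
Taking the supremum over $\Psi$ gives $\sum_l|(F_l^\circ-F_l)a_i|^2\le C\delta_i^2$. The basis $(a_i)$ is well conditioned, so summation over $i$ gives
\[
\sum_l\|F_l^\circ-F_l\|_F^2\le C\Delta^2 .
\]

\paragraph{Step 3: sampling and projection.}
The tuple $(F_l^\circ)$ is a function of $G_0$, $G_1$, $D$, $\E\varphi$ and the expectations $\E[\varphi_j\nabla\varphi_l]$. These are polynomially many means of random variables whose second moments are polynomial, by (A2).

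On positive semidefinite matrices, the maps $G\mapsto(G+\zeta I)^{-1}$ and $G\mapsto(G+\zeta I)^{-1/2}$ are Lipschitz with constants polynomial in $1/\zeta$. By Chebyshev's inequality, a batch of polynomial size therefore gives $\sum_l\|\hat F_l-F_l^\circ\|_F^2\le\tau^2$ with probability at least $1-\tau^2$. On the same event we may require the sample version of $D^T(G_0+\zeta I)^{-1}D$ to have error at most $\tau$.

By (\ref{F}), for every $v\in\R^p$,
\[
\sum_l|F_lv|^2=\Big\|\sum_j(b_j^Tv)\,b_jw_j^T\Big\|_F^2\le C\sum_j(b_j^Tv)^2|w_j|^2\le C_0|v|^2 .
\]
This fixes $C_0$ and shows that $(F_l)\in\mathcal C$. Projection on $\mathcal C$ does not increase the distance to $(F_l)$, which proves (\ref{frob}).

\paragraph{Step 4: weights that isolate one source.}
For each $i\le m$ there is a smooth function $\chi_i$, supported in $[-C,C]$, with derivatives of orders zero to four bounded by $C$, such that
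\[
\E[\chi_i(Y_i)V_i'''(Y_i)]=1 .
\]
To construct it, truncate $V_i'''$ to a large fixed interval and mollify at a small fixed scale. The bound on $V_i''''$ and the tail bound on $Y_i$ show that the expectation is then at least $\frac12\E V_i'''(Y_i)^2\ge c$. Now normalize.

Define
\[
h_i=\nabla^*\big(\chi_i(Y_i)a_i\big)=\chi_i(Y_i)\rho_i-\chi_i'(Y_i).
\]
By Lemma~\ref{div}, $\E h_i=0$ and
\begin{equation}\label{dual}
\Cov\big(h_i,V_j''(Y_j)\big)=\E\big[\chi_i(Y_i)V_j'''(Y_j)\big]\,a_i^Tb_j=1_{\{i=j\}} .
\end{equation}
We claim that
\begin{equation}\label{bessel}
\Big\|\sum_i\alpha_ih_i\Big\|_1\le C|\alpha|\qquad(\alpha\in\R^m).
\end{equation}
The sum equals $\nabla^*\psi$ with $\psi=\sum_i\alpha_i\chi_i(Y_i)a_i$. Pointwise, $|\psi|\le C|\alpha|$ and $\|\nabla\psi\|_F\le C|\alpha|$. So Lemma~\ref{div} bounds the $L^2$ norm of the sum by $C|\alpha|$. Its gradient is
\[
\sum_i\alpha_i\big(\chi_i'(Y_i)\rho_i-\chi_i''(Y_i)\big)b_i+\nabla^2U\,\psi .
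\]
This has mean square at most $C\sum_i\alpha_i^2(1+\E\rho_i^2)\le C|\alpha|^2$, which proves (\ref{bessel}).

Put $t_i=\langle\gamma,h_i\rangle_1$. By (\ref{contr}) and (\ref{bessel}), $\|[t_1\cdots t_m]\|\le C$. This fixes $R$. Moreover, $t_i^T\gamma=\Pi_1h_i$, and
\[
h_i=(\chi_iV_i'-\chi_i')(Y_i)+\chi_i(Y_i)\lambda_i(Z)
\]
is a sum of two functions covered by Lemma~\ref{approx}. So $\|t_i^T\gamma-h_i\|_1\le C\delta_i$ by (\ref{ridge}). With (\ref{dual}) this gives $|t_i^Tw_j-1_{\{i=j\}}|\le C\delta_i$ for every $j$. By (\ref{F}),
\[
\|F(t_i)-b_ib_i^T\|\le C\delta_i .
\]
Finally, the matrices with columns $t_i$ and $a_i$ have bounded norm, so
\[
\sum_i\|\Fb(t_i)-F(t_i)\|_F^2+\sum_{i,l}|(\Fb_l-F_l)a_i|^2\le C\sum_l\|\Fb_l-F_l\|_F^2\le C\Delta^2 .
\]
The last two displays give (\ref{beta}). \qed

\section{Proof of Proposition~\ref{jd}}\label{appD}

Fix $i\le m$ and put $\beta=\beta_i+\tau$. Since $\theta_i\le1$, we may assume that $\beta\le c_0$ for a small constant $c_0$. We allow (\ref{step}) to be solved with additive error $\tau$ in the objective.

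\paragraph{One step.}
Let $\theta=|v-b_i|$ be at most a small constant, and put $\omega=\theta^2+\beta$. Then $v^T\Fb(t_i)v\ge1/2$. The vector $t_i/(v^T\Fb(t_i)v)$ is therefore feasible, with objective at most $2(\theta^2+\beta_i)$. So the computed solution $t$ satisfies $\|P\Fb(t)P\|\le2\omega$.

Write $\Fb(t)v=v+y$ with $y\perp v$. By symmetry,
\begin{equation}\label{block}
\Fb(t)=vv^T+vy^T+yv^T+P\Fb(t)P .
\end{equation}
On the other hand, (\ref{F}) gives $F(t)a_i=\nu b_i$, where $\nu=t^Tw_i$ and $|\nu|\le C$. The second term in (\ref{beta}) and the constraint $|t|\le R$ then give
\begin{equation}\label{col}
|\Fb(t)a_i-\nu b_i|\le R\beta .
\end{equation}
This holds for every feasible $t$, even when $\Fb(t)$ is far from $F(t)$.

Multiply (\ref{block}) by $P$ on the left and by $a_i$ on the right. With (\ref{col}) we obtain
\[
|(v^Ta_i)\,y-\nu Pb_i|\le C\omega .
\]
Since $v^Ta_i\ge1/2$ and $|Pb_i|\le\theta$, it follows that $|y|\le C(\theta+\beta)$. Hence (\ref{block}) gives
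\[
\|\Fb(t)-(v+y)(v+y)^T\|\le C\omega .
\]
Using (\ref{col}) once more,
\[
\big|\big((v+y)^Ta_i\big)(v+y)-\nu b_i\big|\le C\omega .
\]
Here $(v+y)^Ta_i\ge1/2$ and $|v+y|\ge1$. The new unit vector is thus within $C\omega$ of the line spanned by $b_i$, and it has positive inner product with $b_i$. Its distance to $b_i$ is at most $C_1(\theta^2+\beta)$.

Choose a small constant $\theta_*$ with $C_1\theta_*\le1/2$. Then choose $c_0\le\theta_*/16$ with $C_1c_0\le\theta_*/2$. An iterate within $\theta_*$ of $b_i$ stays there, and its error obeys $\theta\mapsto\theta/2+C_1\beta$. After $\lceil\log_2(1/\tau)\rceil$ steps the error is at most $\tau+2C_1\beta$. The same argument applies near $-b_i$.

\paragraph{The start.}
We use the following inequality \citep[Theorem~1.2]{Tropp}. For symmetric $p\times p$ matrices $H_l$ with $\|\sum_lH_l^2\|\le C_0$ and independent standard normal variables $g_l$,
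\[
\Pr\Big(\Big\|\sum_lg_lH_l\Big\|\ge x\Big)\le2p\,e^{-x^2/(2C_0)} .
\]
Since $\beta_i<1$, we have $t_i\ne0$. Write $g=\xi t_i/|t_i|+g'$, where $\xi$ is standard normal and independent of $g'\perp t_i$. The sum $\sum_l\Fb(o_l)^2$ is the same for every orthonormal basis $(o_l)$ of $\R^M$, so the inequality applies to $\Fb(g')$. With probability at least $1/2$,
\[
\|\Fb(g')\|\le x_*:=\sqrt{2C_0\log(4p)} .
\]
Independently, $\xi\ge16Rx_*/\theta_*$ with probability at least $p^{-C}$. On both events,
\[
\Big\|\frac{|t_i|}{\xi}\Fb(g)-b_ib_i^T\Big\|\le\beta_i+\frac{\theta_*}{16}\le\frac{\theta_*}8 .
\]
The leading eigenvector is then within $\theta_*$ of $\pm b_i$. With the stated number of starts, this happens at least once for each relevant $i$, except with probability $\tau^2$. \qed

\section{Proof of Theorem~\ref{main}}\label{appE}

Each round uses fresh samples and fresh random starts. So the conclusions of Lemma~\ref{white} and Propositions~\ref{est} and~\ref{jd} hold throughout, except with probability $C\tau^2\log(1/\tau)\le\varepsilon$. Assume that they do.

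\paragraph{Contraction.}
Let $\Delta_n$ be the value of $\Delta$ for the list after $n$ rounds. Then $\Delta_0^2\le4p$. Let $\theta_i$ refer to the list after $n+1$ rounds. By (\ref{Delta}) and the two propositions,
\[
\Delta_{n+1}^2\le2\eta\sum_{i\le m}\theta_i^2+2p\tau^2\le C_3\eta\Delta_n^2+Cp\tau^2 .
\]
The constant $C_3\ge1$ does not depend on $\eta$. Choose $\eta=1/(2C_3)$, which also fixes $k$ as a function of $L$. After $\lceil2\log_2(1/\tau)\rceil$ rounds, $\Delta^2\le Cp\tau^2$.

In the last round, therefore, the Frobenius error in (\ref{frob}), all the $\beta_i$, and all the $\theta_i$ of the final list are at most $C\sqrt p\,\tau$.

\paragraph{Selection.}
For $C_2$ large enough, the list element nearest to $\pm b_i$ is retained, as the choice $t=t_i$ shows.

Conversely, let $v$ be retained. Then $\|F(t)-vv^T\|\le C\sqrt p\,\tau$ for some $t$. Since $v=\sum_j(v^Ta_j)b_j$, there is a $j\le p$ with $|v^Ta_j|\ge c/\sqrt p$. By (\ref{F}), $F(t)a_j$ is a multiple of $b_j$, and it is zero if $j>m$. It is also within $C\sqrt p\,\tau$ of $(v^Ta_j)v$. Since $p\tau$ is small, we conclude that $j\le m$ and that $v$ is within $Cp\tau$ of $\pm b_j$.

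By Lemma~\ref{white}, there is a constant $c_2$ with $|b_i\pm b_j|\ge2c_2$ for $i\ne j$. Hence exactly one vector is selected for each $i\le m$, and $|v_i-\sigma_ib_i|\le Cp\tau$ for some sign $\sigma_i$. Lemma~\ref{white} also gives $A^T\hat W^Tb_i=e_i/\hat s_i$ and $\|\hat WA\|\le C$. Thus
\[
|A^T\hat b_i-\sigma_ie_i|\le Cp\tau\le\varepsilon .
\]

\paragraph{Couplings.}
Let $m=p$ and $\cI^\circ=D^T(G_0+\zeta I)^{-1}D$. Then $a_i^T\cI^\circ a_j=\langle\rho_i,\Pi_0\rho_j\rangle_0$, and
\[
0\preceq\cI^\circ\preceq\E[\nabla U\nabla U^T]=\E\nabla^2U\preceq CI .
\]
For $i\ne j$,
\[
\E[\rho_i\rho_j]=\E\big[a_i^T\nabla^2Ua_j\big]=-\hat s_i\hat s_jJ_{ij}.
\]
By (\ref{score}), $|a_i^T\cI^\circ a_j+J_{ij}|\le C\sqrt p\,\tau$. Matrix inversion gives $|\hat a_i-\sigma_ia_i|\le Cp^{3/2}\tau$, and the sample version of $\cI^\circ$ has error at most $\tau$. Hence
\[
|\hat J_{ij}-\sigma_i\sigma_jJ_{ij}|\le Cp^{3/2}\tau\le\varepsilon .
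\]

\paragraph{Cost.}
The list is replaced in each round, so its length and the size of the dictionary stay polynomial. Whitening can be done by a Cholesky factorization, whose operation count does not depend on $A$.

The projection on $\mathcal C$, the program (\ref{step}) and the selection test are convex programs of polynomial size with polynomially bounded data. The set $\mathcal C$ contains a ball of constant radius, and the other two feasible sets are Euclidean balls. The ellipsoid method \citep{GLS} solves them to any inverse polynomial accuracy in polynomial time, with feasible output. The matrix square roots and the leading eigenvectors of the successful starts can be approximated likewise. All these errors are absorbed by the terms in $\tau$. Since $\eta$ depends only on $L$, the total number of samples and operations is at most $(p/\varepsilon)^{K(L)}$. \qed

\end{document}
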